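\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{mathrsfs}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumptions}
\newtheorem{example}[theorem]{Example}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\algrenewcommand\algorithmicrequire{\textbf{Input:}}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\sL}{\mathscr{L}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\TOL}{\mathrm{TOL}}

\title{Exact policy iteration for second moment minimization: doubly exponential convergence from any finite-variance control}
\author{Claude}
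\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The variance of an importance sampling estimator for a diffusion can be minimized by policy iteration. Hartmann, J\"oster, Sch\"utte, Sikorski and Weber state a convergence theorem for this iteration, without a rate, for uniformly elliptic exit problems in which all controls stay small. For committor functions, smallness forces a regularization of the boundary data. We show that these conditions are not needed. For every nonnegative Brownian path functional with mean $\Psi>0$ and every initial control with finite second moment $Q^0$, the iteration with exact policy evaluation is well defined, and its second moments $Q^k$ satisfy
\[
0\le \sqrt{Q^k}-\Psi\le 2\,(2/3)^{2^{k/2}}\sqrt{Q^0}\,.
\]
The bound covers degenerate noise, unbounded domains and unregularized committors. A path-dependent example shows that $2^{k/2}$ cannot be replaced by a multiple of $2^k$. For committors and zero initial control we find all iterates in closed form. For elliptic committor problems on smooth bounded domains, again from the zero control, we also prove that the iteration based on the logarithmic transformation needs exponentially more steps to reach uniform relative accuracy as the regularization vanishes.
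\end{abstract}

\tableofcontents

\section{Introduction}

The probability that a molecule reaches one conformation before another is a typical quantity of interest in rare event simulation. Such committor probabilities can be very small, and the trajectories that determine them have no fixed length. Importance sampling adds a control force to the dynamics and corrects for it by a likelihood ratio. There is a control for which the estimator has zero variance \cite{awad}, but it depends on the unknown answer and has to be approximated.

One way to do so is to construct a subsolution of a Hamilton--Jacobi equation or a Lyapunov function, which then certifies a bound on the second moment \cite{DW,DSW,BGL}. Another is to improve the control iteratively; see \cite{BCP} for Markov chains. Hartmann, J\"oster, Sch\"utte, Sikorski and Weber \cite{HJSSW} take the second route for diffusions stopped at an exit time. They apply Howard's policy iteration to two control problems. The first comes from a logarithmic transformation and has an additive cost. The second minimizes the second moment and has a multiplicative, risk-sensitive cost. For uniformly elliptic problems with smooth data on a bounded domain, they obtain convergence of the first iteration \cite[Thm.~4.3]{HJSSW}. For the second they state convergence if all linearized equations are uniquely solvable and all controls are small in the supremum norm \cite[Lemma~4.4, Thm.~4.5]{HJSSW}. No rates are given. Smallness excludes boundary data that vanish somewhere, so the committor is shifted by a constant $\epsilon>0$, and divergence is reported in simulations with small $\epsilon$. An equivalent shift is used in \cite{Du}.

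Much is known about the speed of policy iteration for additive costs. The results include global geometric convergence on finite horizons \cite{KSS,GGKTZ}, global superlinear convergence for elliptic exit problems \cite{IRZ}, and local quadratic convergence \cite{MJ,GGKTZ}. They rest on nondegenerate noise and regular data, and their constants depend on the model. For ergodic risk-sensitive control, policy iteration is analyzed in \cite{ABP}. We know of no convergence rate for second moment minimization up to an exit time, and of no convergence theorem for it that allows the singular controls of the committor problem.

\paragraph{Contribution of this work}
We study the second moment iteration with exact policy evaluation, which is also the setting of the theorems in \cite{HJSSW}. Our main result, Theorem~\ref{thm:main}, gives a doubly exponential error bound with absolute constants for an arbitrary nonnegative Brownian functional with positive mean. Its only hypothesis is that the initial estimator has a finite second moment, without which the first step is undefined. In particular, the relative variance may be unbounded along trajectories, as it is for every nontrivial committor. For elliptic and hypoelliptic exit problems with a locally bounded initial cost, we show that the iterates are classical solutions of the linearized equations, and in the elliptic case their gradients converge too (Theorem~\ref{thm:markov}).

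Four results complement the main theorem. All concern the zero initial control.
\begin{enumerate}
\item For bounded functionals, every improved control produces the event of interest with probability one (Theorem~\ref{thm:term}).
\item For a committor $\phi$, the $k$-th second moment is a power of $\phi$ whose exponent does not depend on the dynamics (Theorem~\ref{thm:committor}).
\item For the regularized committor in the elliptic setting of \cite{HJSSW}, let $\Lambda=\log(1+1/\epsilon)$. A fixed uniform relative accuracy takes $O(\log\Lambda)$ steps of the second moment iteration, but at least of order $\Lambda/\log\Lambda$ steps of the logarithmic one (Theorem~\ref{thm:gap}).
\item In the generality of the main theorem, the iteration count is optimal up to a constant factor, and quadratic convergence is false (Theorem~\ref{thm:lower}).
\end{enumerate}

The first step of the proof is an adaptation of the subsolution bound of Dupuis, Spiliopoulos and Wang \cite[Sec.~2.3]{DSW}; see also \cite{DW,BGL}. We observe that the square root of any second moment has the sign property that this bound requires, so that the bound can be iterated. This gives geometric convergence. The doubly exponential rate comes from a second estimate, which squares the bounded part of the error and leaves a supermartingale remainder unchanged.

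\paragraph{Outline of the paper}
Section~\ref{sec:zerovar} expresses second moments in terms of the zero-variance measure. Section~\ref{sec:PI} contains the algorithm and its convergence analysis. Committors are treated in Section~\ref{sec:committor}. Section~\ref{sec:discussion} discusses lower bounds and Monte Carlo evaluation, and Section~\ref{sec:conclusions} concludes. Appendix~\ref{app:reg} contains the regularity theory for feedback controls, and Appendix~\ref{app:slow} constructs the slowly converging examples.

\section{Zero-variance change of measure}\label{sec:zerovar}

Let $W$ be a finite-dimensional Brownian motion under $P$, with augmented natural filtration $(\cF_t)_{t\ge0}$. Throughout, $S\ge0$ is an $\cF_\infty$-measurable random variable with $0<\E[S]<\infty$. We set
\begin{equation}
\Psi_t=\E[S\,|\,\cF_t]\,,\qquad \frac{dP^*}{dP}=\frac{S}{\Psi_0}\,,
\end{equation}
and write $\E^*$ for the expectation under the zero-variance measure $P^*$. Paths with $S=0$ do not contribute to any estimator. Unless stated otherwise, identities between processes are therefore understood $P^*$-almost surely.

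By martingale representation, $d\Psi_t=\psi_t\cdot dW_t$ with $\int_0^\infty|\psi_t|^2dt<\infty$. Under $P^*$ we have $\inf_t\Psi_t>0$, so the optimal control $u^*=\psi/\Psi$ satisfies $\int_0^\infty|u^*_t|^2dt<\infty$. Girsanov's theorem for absolutely continuous measures \cite[Thm.~III.3.11]{JS} shows that
\[
W^*_t=W_t-\int_0^tu^*_s\,ds
\]
is a $P^*$-Brownian motion. Every uniformly integrable $P^*$-martingale $N$ is continuous and is a stochastic integral with respect to $W^*$. This follows from It\^o's formula applied to $N_t=\E[SN_\infty|\cF_t]/\Psi_t$.

For progressively measurable $u$ and $z$ that are $P^*$-a.s.\ square integrable over $[0,\infty)$, define
\begin{align*}
\sL^u_t&=\exp\Big(\int_0^tu_s\cdot dW_s-\frac12\int_0^t|u_s|^2ds\Big),\\
\cE_t(z)&=\exp\Big(\int_0^tz_s\cdot dW^*_s-\frac12\int_0^t|z_s|^2ds\Big).
\end{align*}
Both are positive and finite for $t\in[0,\infty]$. Since $\sL^{u^*}=\Psi/\Psi_0$, expanding the square gives
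\begin{equation}\label{eq:LR}
\sL^u_t=\frac{\Psi_t}{\Psi_0}\,\cE_t(u-u^*)\,.
\end{equation}

\begin{definition}[Admissible controls]
For $u$ as above, the conditional second moment is
\begin{equation}\label{eq:Q}
Q^u_t=\E\big[\one_{\{S>0\}}\,S^2\,\sL^u_t/\sL^u_\infty\,\big|\,\cF_t\big]\,.
\end{equation}
We call $u$ admissible if $Q^u_0<\infty$, and then write $R^u_t=\sqrt{Q^u_t}/\Psi_t$.
\end{definition}

The measure $dP^u=\one_{\{S>0\}}\sL^u_\infty\,dP$ describes the contributing paths when the drift $u$ is added to $W$. Its mass is at most one, and the missing mass corresponds to paths on which the estimator is zero. The importance sampling estimator $Z^u=S/\sL^u_\infty$ satisfies
\[
\int Z^u\,dP^u=\Psi_0\,,\qquad\int (Z^u)^2\,dP^u=Q^u_0\,,
\]
so its relative variance is $(R^u_0)^2-1$. The control $u=0$ is admissible if and only if $S\in L^2(P)$.

\begin{lemma}[Relative second moment]\label{lem:R}
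Let $u$ be admissible and $z=u-u^*$. Then
\begin{equation}\label{eq:R}
(R^u_t)^2=\E^*\big[\cE_t(z)/\cE_\infty(z)\,\big|\,\cF_t\big]\,.
\end{equation}
The process $R^u$ is continuous, with $R^u\ge1$ and $R^u_\infty=1$.
\end{lemma}

\begin{proof}
By Bayes' formula, $Q^u_t=\Psi_t\,\E^*[S\sL^u_t/\sL^u_\infty|\cF_t]$. Inserting \eqref{eq:LR} and $\Psi_\infty=S$ gives \eqref{eq:R}. This step does not use $Q^u_0<\infty$. For admissible $u$, the right-hand side is the product of $\cE(z)$ and a uniformly integrable martingale with limit $1/\cE_\infty(z)$. It is therefore continuous and tends to one. It is at least one by Jensen's inequality, because $\cE(z)$ is a supermartingale.
\end{proof}

\section{Policy iteration}\label{sec:PI}

\subsection{Second moment minimization}

\paragraph{Policy iteration algorithm}
For a diffusion with noise coefficient $\sigma$, the policy update of \cite[Sec.~4.2]{HJSSW} takes a cost function $Q$ to the sampling control $\frac12\sigma^\top\nabla\log Q$. (That section writes the update with the opposite sign, because it represents the cost by an auxiliary process with reversed control.) By It\^o's formula, this control is the coefficient of $dW$ in the differential of $\frac12\log Q$ along the trajectory. In this form the update makes sense for every $S$.

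\begin{algorithm}[H]
\caption{Policy iteration for the second moment}\label{alg}
\begin{algorithmic}
\Require an admissible control $u^0$
\For{$k=0,1,2,\ldots$}
\State Evaluate $Q^k=Q^{u^k}$
\State Define $u^{k+1}$ by $u^{k+1}_t\,dt=\frac12\,d\langle\log Q^k,W\rangle_t$
\EndFor
\end{algorithmic}
\end{algorithm}

This is Algorithm~2 of \cite{HJSSW} without the restriction on the size of the controls; Section~\ref{sec:feedback} makes the identification precise. We abbreviate $R^k=R^{u^k}$, and likewise $\sL^k$, $P^k$ and $Z^k$. We also set
\begin{equation}
z^k=u^k-u^*\,,\qquad \Gamma^k_t=\frac12\int_0^t|u^{k+1}_s-u^k_s|^2ds\,.
\end{equation}

\paragraph{Convergence analysis}
The first lemma identifies the multiplicative decomposition of $R^k$ in the sense of It\^o and Watanabe \cite{IW}. Its local martingale factor turns out to be the likelihood ratio of the next control relative to $P^*$.

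\begin{lemma}[Square root bound]\label{lem:root}
If $u^k$ is admissible, then $u^{k+1}$ is well defined and admissible. Moreover,
\begin{align}
R^k_t&=R^k_0\,\cE_t(z^{k+1})\,e^{-\Gamma^k_t}\,,\label{eq:mult}\\
(R^{k+1}_t)^2&=R^k_t\;\E^*\big[e^{-(\Gamma^k_\infty-\Gamma^k_t)}\,\big|\,\cF_t\big]\le R^k_t\,.\label{eq:root}
\end{align}
Both $R^k$ and $\log R^k$ are nonnegative $P^*$-supermartingales.
\end{lemma}

\begin{proof}
The martingale $N_t=\E^*[1/\cE_\infty(z^k)|\cF_t]$ is continuous and has a positive limit. Hence $N=N_0\,\cE(w)$ for some $w$ with $\int_0^\infty|w_t|^2dt<\infty$. Lemma~\ref{lem:R} says that $(R^k)^2=\cE(z^k)N$, and so
\[
d\log R^k=\tfrac12(z^k+w)\cdot dW^*-\tfrac14\big(|z^k|^2+|w|^2\big)\,dt\,.
\]
Since $\frac12\log Q^k=\log\Psi+\log R^k$, the update is well defined, with $z^{k+1}=\frac12(z^k+w)$. In particular, $u^{k+1}$ is square integrable in time. The parallelogram identity gives
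\begin{equation}\label{eq:logR}
d\log R^k=z^{k+1}\cdot dW^*-\tfrac12|z^{k+1}|^2dt-\tfrac12|z^{k+1}-z^k|^2dt\,,
\end{equation}
which is \eqref{eq:mult}. Thus $R^k$ and $\log R^k$ are nonnegative local supermartingales, hence supermartingales. Comparing \eqref{eq:mult} at times $t$ and $\infty$ and using $R^k_\infty=1$, we find
\begin{equation}\label{eq:weight}
\cE_t(z^{k+1})/\cE_\infty(z^{k+1})=R^k_t\,e^{-(\Gamma^k_\infty-\Gamma^k_t)}\,.
\end{equation}
Now \eqref{eq:R} yields \eqref{eq:root}, and with it $Q^{k+1}_0<\infty$.
\end{proof}

Inequality \eqref{eq:root} halves the error $\log R^k$ in each step. A faster rate cannot be obtained from an estimate in the supremum norm, since all $R^k$ may be unbounded (see Theorem~\ref{thm:committor}). We split the error into a constant and a supermartingale instead.

\begin{lemma}[Squaring with a remainder]\label{lem:square}
Let $u^k$ be admissible, let $m>1$ be a constant, and let $H\ge0$ be a continuous $P^*$-supermartingale. If $2R^k_t-1\le m+H_t$ for all $t$, then
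\begin{equation}\label{eq:square}
2R^{k+1}_t-1\le (R^{k+1}_t)^2\le\frac{m^2}{2m-1}+H_t\quad\text{for all }t\,.
\end{equation}
\end{lemma}

\begin{proof}
The first inequality holds for all real numbers. By continuity it suffices to prove the second for a fixed $t$. Write $R=R^k$ and $\Gamma=\Gamma^k$. On $\{R_t\ge m\}$, Lemma~\ref{lem:root} and the hypothesis give
\[
(R^{k+1}_t)^2\le R_t\le 2R_t-m\le1+H_t\,,
\]
which is enough because $m^2\ge2m-1$.

On $\{R_t<m\}$, let $T=\inf\{s\ge t:R_s\ge m\}\in(t,\infty]$ and
\[
G_s=e^{-(\Gamma_s-\Gamma_t)}(2m-R_s)\,,\qquad t\le s\le T\,.
\]
By \eqref{eq:mult}, the finite variation part of $dR$ is $-R\,d\Gamma$. That of $dG$ is therefore
\[
-2e^{-(\Gamma_s-\Gamma_t)}(m-R_s)\,d\Gamma_s\le0\,.
\]
As $G$ is bounded, it follows that $\E^*[G_T|\cF_t]\le 2m-R_t$.

If $T=\infty$, then $G_T=(2m-1)e^{-(\Gamma_\infty-\Gamma_t)}$. If $T<\infty$, then $R_T=m$, so that $G_T\ge me^{-(\Gamma_\infty-\Gamma_t)}$ and, by the hypothesis, $H_T\ge m-1$. In both cases,
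\[
(2m-1)e^{-(\Gamma_\infty-\Gamma_t)}\le G_T+H_T\one_{\{T<\infty\}}\,.
\]
We take conditional expectations, apply optional stopping to $H$, and use the identity in \eqref{eq:root}:
\[
(R^{k+1}_t)^2\le\frac{R_t(2m-R_t)}{2m-1}+\frac{R_t}{2m-1}\,H_t\le\frac{m^2}{2m-1}+H_t\,.\qedhere
\]
\end{proof}

Note that the new constant $m'=m^2/(2m-1)$ satisfies
\begin{equation}\label{eq:m}
1-1/m'=(1-1/m)^2\,.
\end{equation}

\begin{theorem}[Convergence of policy iteration]\label{thm:main}
Let $S\ge0$ with $0<\E[S]<\infty$, let $u^0$ be admissible, and set
\[
\kappa_k=2\,(2/3)^{2^{k/2}}\,.
\]
Then all controls generated by Algorithm~\ref{alg} are admissible, and the following holds for all $k\ge0$ and, $P^*$-a.s., for all $t\ge0$.
\begin{enumerate}
\item[(a)] $Q^{k+1}_t\le Q^k_t$ and $0\le\log R^k_t\le2^{-k}\log R^0_t$.
\item[(b)] The second moments converge doubly exponentially:
\begin{equation}\label{eq:main}
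0\le\sqrt{Q^k_t}-\Psi_t\le\kappa_k\sqrt{Q^0_t}\,.
\end{equation}
\item[(c)] The controls satisfy $\E^*\int_0^\infty|u^k_s-u^*_s|^2ds\le4\kappa_kR^0_0$.
\item[(d)] If in addition $\sup_s(R^0_s)^2\le1/(1-q)$ for a constant $q\in(0,1)$, then $(R^k_t)^2\le1/(1-q^{2^k})$.
\end{enumerate}
\end{theorem}

\begin{proof}
Admissibility and (a) follow by induction from Lemma~\ref{lem:root} and $R^k\ge1$.

Part (b) is trivial for $k=0$ because $\kappa_0>1$. For $k\ge1$, put $j=\lceil k/2\rceil$, $n=k-j$ and $N=2^j\ge2$. The concave function $x^{1/N}$ lies below its tangent at $x=(3/2)^N$. Hence
\[
x^{1/N}\le\tfrac32+\tfrac1N(2/3)^{N-1}x\le\tfrac32+(2/3)^Nx\,,\qquad x\ge0\,.
\]
By (a), we have $R^j\le(R^0)^{1/N}$, and therefore
\[
2R^j-1\le2+H\,,\qquad H=2\,(2/3)^NR^0\,.
\]
The process $H$ is a supermartingale by Lemma~\ref{lem:root}. We apply Lemma~\ref{lem:square} $n$ times with this $H$, starting from $m=2$. By \eqref{eq:m}, the final constant is $1/(1-2^{-2^n})\le1+2\cdot2^{-2^n}$. Thus
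\[
R^k-1\le2^{-2^n}+(2/3)^{2^j}R^0\,.
\]
Since $2^j\ge2^{k/2}$, $2^n\ge2^{k/2}/\sqrt2$, $2^{-1/\sqrt2}<2/3$ and $R^0\ge1$, the right-hand side is at most $\kappa_kR^0$. Multiplication by $\Psi$ gives \eqref{eq:main}.

For (c), localize \eqref{eq:logR}, take expectations and use $\log R^k\ge0$. By monotone convergence,
\[
\E^*\int_0^\infty\big(|z^{k+1}_s|^2+|z^{k+1}_s-z^k_s|^2\big)\,ds\le2\log R^k_0\le2\kappa_kR^0_0\,.
\]
The integrand is at least $\frac12|z^k_s|^2$, which proves (c).

Part (d) follows from Lemma~\ref{lem:square} with $H=0$ and \eqref{eq:m}, starting from $m=1/(1-q)$.
\end{proof}

\begin{remark}[Iteration count and stopping rule]\label{rem:count}
For $\TOL\in(0,1]$, the relative error $R^k_0-1$ is at most $\TOL$ as soon as
\[
k\ge2\log_2\log_{3/2}\big(2R^0_0/\TOL\big)\,.
\]
Moreover, \eqref{eq:root} encloses the unknown mean between two expressions that involve only cost values:
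\[
Q^{k+1}_0\big/\sqrt{Q^k_0}\;\le\;\Psi_0\;\le\;\sqrt{Q^{k+1}_0}\,.
\]
\end{remark}

\subsection{Termination of the controlled trajectories}

A control of small variance can produce trajectories that never stop \cite{awad}, \cite[Sec.~6.2]{HJSSW}. We now rule this out for bounded functionals that vanish on such trajectories, when the iteration starts from crude Monte Carlo.

\begin{theorem}[No loss of mass]\label{thm:term}
Let $S$ be bounded and $u^0=0$. Then $P^k$ is a probability measure equivalent to $P^*$ for every $k\ge1$. Under $P^k$, the process $W^k=W-\int_0^\cdot u^k_s\,ds$ is a Brownian motion, and $S>0$ almost surely.
\end{theorem}

\begin{proof}
We begin with a general observation. Let $N$ be a continuous local martingale under some probability measure, with $N_0=0$ and $N-\langle N\rangle\le C$ for a constant $C$. Let $L=\exp(N-\frac12\langle N\rangle)$ and $T_n=\inf\{t:\langle N\rangle_t\ge n\}$. By Novikov's criterion, $L_{T_n}$ is a probability density. Under the tilted measure, $N-\langle N\rangle$ stopped at $T_n$ is a time-changed Brownian motion. The tilted probability of $\{T_n<\infty\}$ is thus at most the probability that a Brownian motion stays below $C$ during $[0,n]$. Consequently,
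\begin{equation}\label{eq:mass}
\E\big[L_\infty\one_{\{T_n=\infty\}}\big]\to1\qquad(n\to\infty)\,.
\end{equation}
The argument uses $N$ only up to the times $T_n$.

For $k=1$ we work under $P$. Let $N=\frac12\int dQ^0/Q^0$, defined until the martingale $Q^0_t=\E[S^2|\cF_t]$ reaches zero. Then $Q^0=Q^0_0\exp(2N-2\langle N\rangle)$, so $N-\langle N\rangle$ is bounded above. On $\{S=0\}$, the bracket $\langle N\rangle$ diverges as $Q^0$ tends to zero. Hence $N$ is defined up to each $T_n$, and $\{T_n=\infty\}\subset\{S>0\}$. Since $L=\sL^1$ on $\{S>0\}$, \eqref{eq:mass} shows that $P^1$ has mass one.

Suppose that $P^k$ has mass one for some $k\ge1$. By \eqref{eq:LR}, $dP^k/dP^*=\cE_\infty(z^k)>0$, and $W^k$ is a $P^k$-Brownian motion by Girsanov's theorem. Take $N=\int(u^{k+1}-u^k)\cdot dW^k$, so that $L=\sL^{k+1}/\sL^k$ and $\Gamma^k=\frac12\langle N\rangle$. By \eqref{eq:mult} for the indices $k$ and $k-1$,
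\[
1\ge\frac{R^k}{R^{k-1}}=\frac{R^k_0}{R^{k-1}_0}\exp\big(N-\langle N\rangle+\Gamma^{k-1}\big)\,.
\]
Again $N-\langle N\rangle$ is bounded above, and \eqref{eq:mass} under $P^k$ shows that $P^{k+1}$ has mass one.
\end{proof}

\subsection{Feedback controls}\label{sec:feedback}

Let $X$ be the nonexplosive solution of
\begin{equation}\label{eq:sde}
dX_t=b(X_t)\,dt+\sigma(X_t)\,dW_t\,,\qquad X_0=x\in\R^d\,,
\end{equation}
with locally Lipschitz coefficients and generator $\cL=\frac12\sigma\sigma^\top\!:\nabla^2+b\cdot\nabla$. Let $\tau$ be the exit time from an open set $D$, which may be unbounded. For Borel functions $f,g\ge0$, consider
\begin{equation}\label{eq:S}
S=\one_{\{\tau<\infty\}}\,e^{-\int_0^\tau f(X_s)\,ds}\,g(X_\tau)\,,\qquad\Psi(x)=\E^x[S]\,.
\end{equation}
The second moment problem of \cite{HJSSW} is the case $f=0$. The moment generating functions considered there are also of the form \eqref{eq:S}. A feedback law $c$ on $D$ defines the control $u_t=c(X_t)\one_{\{t<\tau\}}$. We write $Q^k(x)$ for $Q^k_0$ when $X_0=x$.

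Theorem~\ref{thm:main} applies at each starting point $x$ with $\Psi(x)>0$ and an admissible initial control. The next conditions are needed only to describe the iterates by differential equations.

\begin{assumption}\label{ass}
We have $\Psi>0$ in $D$. The initial feedback $c_0$ is admissible for each $x\in D$, and $Q^0$ is locally bounded in $D$. One of the following holds.
\begin{enumerate}
\item[(E)] The matrix $\sigma\sigma^\top$ is positive definite at each point of $D$, and $f,c_0$ are locally H\"older continuous in $D$.
\item[(H)] The functions $b,\sigma,f,c_0$ are smooth in $D$, and $\partial_t+\cL$ satisfies H\"ormander's bracket condition on $\R\times D$.
\end{enumerate}
\end{assumption}

The requirements on $c_0$ and $Q^0$ hold automatically if $c_0=0$ and $g$ is bounded. Case (H) includes the underdamped Langevin equation with a smooth potential, which is simulated in \cite[Sec.~6.1]{HJSSW} but lies outside the theorems there.

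\begin{theorem}[Convergence of feedback policies]\label{thm:markov}
Under Assumptions~\ref{ass}, each $u^k$ is given by a feedback law $c_k$. The functions $Q^k$ and $\Psi$ belong to $C^2(D)$, and
\begin{equation}\label{eq:lin}
\cL Q^k-(\sigma c_k)\cdot\nabla Q^k+(|c_k|^2-2f)\,Q^k=0\,,\qquad c_{k+1}=\tfrac12\sigma^\top\nabla\log Q^k\,.
\end{equation}
Moreover, the following holds.
\begin{enumerate}
\item[(a)] $0\le\sqrt{Q^k(x)}-\Psi(x)\le\kappa_k\sqrt{Q^0(x)}$ for all $x\in D$.
\item[(b)] In case (E), let $c^*=\sigma^\top\nabla\log\Psi$. For each compact $K\subset D$ there is a constant $C_K$ such that, for all $k$,
\begin{equation}\label{eq:C1}
\sup_K\Big(|\nabla Q^k-\nabla(\Psi^2)|+|c_{k+1}-c^*|\Big)\le C_K\sqrt{\kappa_k}\,.
\end{equation}
\item[(c)] Suppose that $D$ is bounded and of class $C^3$, that $b,\sigma,f\in C^1(\overline D)$, that $\sigma\sigma^\top$ is positive definite on $\overline D$, that $g\in C^3$ is positive, and that $c_0$ and $Q^0$ are bounded. Then $Q^k\in C^1(\overline D)$, $Q^k=g^2$ on $\partial D$, and \eqref{eq:C1} holds with $K=\overline D$.
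\end{enumerate}
\end{theorem}

\begin{proof}
See Appendix~\ref{app:reg}.
\end{proof}

Part (c) is the setting of \cite[Thm.~4.5]{HJSSW} without its smallness, solvability and monotonicity hypotheses. Positivity of $g$ is implicit in that theorem, since a bounded $c_{k+1}$ makes $\log Q^k$ Lipschitz up to the boundary.

\section{Committor problem}\label{sec:committor}

Let $A,B\subset\R^d$ be disjoint closed sets and $D=\R^d\setminus(A\cup B)$. The committor is $\phi(x)=P^x(\tau<\infty,\,X_\tau\in B)$.

\subsection{Explicit iterates without regularization}

For an indicator function, Algorithm~\ref{alg} reduces to the scalar recursion
\begin{equation}\label{eq:delta}
\delta_0=1\,,\qquad\delta_{k+1}=\tfrac14\Big(1+2\delta_k-\sqrt{1+4\delta_k(1-\delta_k)}\Big)\,.
\end{equation}

\begin{theorem}[Iterates for a rare event]\label{thm:committor}
Let $S$ be the indicator of an event of positive probability, and let $u^0=0$. Then, for all $k\ge0$,
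\begin{equation}
u^k=(1-\delta_k)\,u^*\,,\qquad Q^k_t=\Psi_t^{\,2-2\delta_{k+1}}\,,
\end{equation}
and $2^{1-2^{k+1}}\le\delta_{k+1}\le2^{-2^k}$. In particular, for the committor of any diffusion \eqref{eq:sde}, $Q^k(x)=\phi(x)^{2-2\delta_{k+1}}$ wherever $\phi(x)>0$.
\end{theorem}

\begin{proof}
For $\delta_k\in(0,1]$, let $\eta\in[0,\delta_k]$ be the nonnegative root of $\eta^2+\eta=\delta_k-\delta_k^2$. Then \eqref{eq:delta} reads
\begin{equation}\label{eq:eta}
2\delta_{k+1}=\delta_k-\eta=\delta_k^2+\eta^2\,.
\end{equation}
Hence $\delta_k^2/2\le\delta_{k+1}\le\delta_k^2$. Together with $\delta_1=1/2$, this gives the bounds on $\delta_{k+1}$.

Put $M=\int u^*\cdot dW^*$, so that
\begin{equation}\label{eq:M}
\log(\Psi_t/\Psi_0)=M_t+\tfrac12\langle M\rangle_t\,.
\end{equation}
Since $\Psi\le1$, we have $M\le\log(1/\Psi_0)$. Suppose that $z^k=-\delta_ku^*$, which is true for $k=0$. By \eqref{eq:eta} and \eqref{eq:M},
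\[
\frac{(\Psi_t/\Psi_0)^{-2\delta_{k+1}}}{\cE_t(z^k)}=\exp\big(\eta M_t-\tfrac12\eta^2\langle M\rangle_t\big)\,.
\]
The right-hand side is a bounded local martingale under $P^*$, hence a uniformly integrable martingale. Because $\Psi_\infty=1$ under $P^*$, formula \eqref{eq:R} gives $(R^k_t)^2=\Psi_t^{-2\delta_{k+1}}$. This is the claimed expression for $Q^k$, and it implies $u^{k+1}=(1-\delta_{k+1})u^*$.
\end{proof}

\begin{example}
The recursion gives $\delta_2\approx0.146$, $\delta_3\approx0.0170$, $\delta_4\approx2.8\cdot10^{-4}$ and $\delta_5\approx7.9\cdot10^{-8}$. At a point with $\phi(x)=10^{-100}$, the relative variance $\phi^{-2\delta_{k+1}}-1$ is about $0.14$ after three updates and below $10^{-4}$ after four. These numbers do not depend on the dimension or on any metastability of the dynamics. By Theorem~\ref{thm:term}, almost every controlled trajectory ends in $B$ from the first update on.
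\end{example}

\begin{remark}
Without regularization, the boundary values do not determine the solution of the linear equation in \eqref{eq:lin}. For $c=a\,\sigma^\top\nabla\log\phi$ with $0<a\le1$, both roots $\gamma$ of $\gamma^2-(1+2a)\gamma+2a^2=0$ are positive, and both powers $\phi^\gamma$ are solutions. Policy evaluation always refers to the second moment \eqref{eq:Q} itself.
\end{remark}

\subsection{Comparison with the logarithmic transformation}

In this subsection, $D$ is bounded, connected and of class $C^3$, and $\partial D$ meets both $A$ and $B$. The coefficients are in $C^1(\overline D)$, and $\sigma\sigma^\top$ is positive definite on $\overline D$. Then $\phi\in C^2(\overline D)$ solves $\cL\phi=0$ and takes every value in $[0,1]$. For $\epsilon\in(0,1)$, the logarithmic iteration \cite[Algorithm~1]{HJSSW} approximates $-\log(\phi+\epsilon)$ by the solutions of
\begin{equation}\label{eq:logPI}
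\cL J^k+(\sigma\hat c_k)\cdot\nabla J^k+\tfrac12|\hat c_k|^2=0\,,\qquad \hat c_{k+1}=-\sigma^\top\nabla J^k\,,
\end{equation}
with $J^k=-\log(\one_B+\epsilon)$ on $\partial D$. We compare it with Algorithm~\ref{alg} for $S=\one_B(X_\tau)+\epsilon$.

\begin{theorem}[Exponential gap between the two iterations]\label{thm:gap}
In this setting, start both iterations from the zero control and let $\Lambda=\log(1+1/\epsilon)$. Then, for all $k\ge0$,
\begin{align}
\sup_D\big|\log\sqrt{Q^k}-\log(\phi+\epsilon)\big|&\le2^{-k-1}\Lambda\,,\label{eq:gap1}\\
\sup_D\big|J^k+\log(\phi+\epsilon)\big|&\ge\Lambda-2-(k+1)\log(8\Lambda+8)\,.\label{eq:gap2}
\end{align}
\end{theorem}

\begin{proof}
From $\epsilon\le S\le1+\epsilon$ we get $(R^0)^2\le e^\Lambda$, so \eqref{eq:gap1} follows from Theorem~\ref{thm:main}(a).

Set $j_{-1}=0$ and define $j_k$ on $[0,1]$ by the linear problems
\[
j_k''-2j_{k-1}'j_k'+(j_{k-1}')^2=0\,,\qquad j_k(0)=-\log\epsilon\,,\quad j_k(1)=-\log(1+\epsilon)\,.
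\]
Since $\cL\phi=0$, the functions $j_k\circ\phi$ solve \eqref{eq:logPI}, and uniqueness gives $J^k=j_k\circ\phi$. The maximum principle yields $j_k\ge-\log(1+\epsilon)$. The monotonicity $J^{k+1}\le J^k$ of \cite[Lemma~4.2]{HJSSW} yields $j_k\le j_0\le-\log\epsilon$. Thus $j_k$ has oscillation at most $\Lambda$.

Suppose that $|j_{k-1}'|\le L$ with $L\ge1$. By the mean value theorem, every subinterval of length $1/L$ contains a point where $|j_k'|\le\Lambda L$. Since $|j_k''|\le2L(|j_k'|+L/2)$, Gronwall's lemma gives
\[
|j_k'|\le e^2(\Lambda+\tfrac12)L\le(8\Lambda+8)L\quad\text{on }[0,1]\,.
\]
By induction, $|j_k'|\le L_k:=(8\Lambda+8)^{k+1}$. At a point where $\phi=1/L_k$ we therefore have $J^k\ge\log(1/\epsilon)-1\ge\Lambda-2$ and $\log(\phi+\epsilon)\ge-\log L_k$. This proves \eqref{eq:gap2}.
\end{proof}

An error of at most one thus requires $(1-o(1))\Lambda/\log\Lambda$ or more logarithmic steps as $\epsilon\to0$, whereas $\lceil\log_2\Lambda\rceil$ second moment steps suffice. The lower bound concerns the supremum over $D$ and comes from points where the committor is small.

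\section{Discussion}\label{sec:discussion}

\subsection{Optimality of the rate}

Convergence is quadratic for bounded relative variance (Theorem~\ref{thm:main}(d)) and for indicator functions with $u^0=0$ (Theorem~\ref{thm:committor}). One might therefore expect that $2^{k/2}$ in \eqref{eq:main} can be replaced by a multiple of $2^k$. This fails even if the constants may depend on the problem.

\begin{theorem}[Lower bounds]\label{thm:lower}
Let $W$ be one-dimensional and $u^0=0$. There are constants $C<\infty$ and $\omega<2$ with the following properties.
\begin{enumerate}
\item[(a)] For each integer $K\ge1$ there is a bounded path functional $S>0$ with $\log R^0_0\le C^K$ and $\log R^K_0\ge1$.
\item[(b)] There is a path functional $S>0$ in $L^2(P)$ such that
\[
\sqrt{Q^k_0}-\Psi_0\ge\exp(-C\omega^k)\quad\text{for all }k\ge0\,.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
See Appendix~\ref{app:slow}.
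\end{proof}

Consider all problems with $R^0_0\le\rho$, where $\rho\ge2$, and let $\TOL\le1$. The largest number of steps needed to reach $R^k_0-1\le\TOL$ is of order $\log\log(\rho/\TOL)$ as $\rho/\TOL\to\infty$. Indeed, Remark~\ref{rem:count} is the upper bound. Part (a) gives a lower bound of order $\log\log\rho$, and Theorem~\ref{thm:committor} for an event of probability $1/2$ gives one of order $\log\log(1/\TOL)$.

\subsection{Computational aspects}

By Theorem~\ref{thm:main}, the divergence observed in \cite[Sec.~5.2]{HJSSW} does not occur in the exact iteration from an admissible control. In a Monte Carlo implementation, however, it matters how the cost is sampled.

The cost functional in \cite[Def.~3.6]{HJSSW} represents the second moment for the committor as the mean of $\one_B(Y_\tau)\exp(\int_0^\tau|u_s|^2ds)$, where $Y$ has the drift $b-\sigma u$. Take $u=au^*$ and $p=\phi(x)\in(0,1)$. By \eqref{eq:M} with $\Psi_\infty=1$, the second moment of this random variable is
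\[
p\;\E^*\Big[\sL^{-u}_\infty\,e^{2a^2\langle M\rangle_\infty}\Big]=p^{1+a}\;\E^*\Big[e^{\frac12(3a^2-a)\langle M\rangle_\infty}\Big]\,.
\]
After a time change, \eqref{eq:M} also shows that $\langle M\rangle_\infty$ is at least the passage time of a Brownian motion with drift $1/2$ to the level $\log(1/p)$. This passage time has infinite exponential moments beyond the parameter $1/8$. The variance is therefore infinite for $a>1/2$, which includes all iterates $k\ge2$ of Theorem~\ref{thm:committor}. This effect may contribute to the instability at small $\epsilon$; we have not tested that numerically.

Sampling with the drift $b+\sigma u$ avoids it. By \eqref{eq:LR} and \eqref{eq:weight},
\[
Z^{k+1}=\sqrt{Q^k_0}\;e^{-\Gamma^k_\infty}\le\sqrt{Q^k_0}
\]
for every $S$. Hence $(Z^{k+1})^2$ is a bounded unbiased estimator of $Q^{k+1}_0$, and its relative variance is at most $Q^k_0/Q^{k+1}_0-1$.

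\section{Conclusions}\label{sec:conclusions}

Exact policy iteration for the second moment converges from every control of finite variance, at a doubly exponential rate that does not depend on the dynamics. It needs no bound on the controls, no regularization and no ellipticity. For weakly regularized elliptic committor problems started from the zero control, it reaches uniform relative accuracy in far fewer steps than the logarithmic iteration.

Two questions remain open. First, the best base $\omega_*$ in a general bound of the form $\exp(-c\,\omega_*^k)$ lies in $[\sqrt2,2)$, and we have not determined it. Second, our results count exact policy evaluations, each of which amounts to a linear boundary value problem in the Markov case. They do not address the cost of an evaluation or the errors due to sampling, time stepping and function approximation.

\appendix

\section{Regularity of the feedback iterates}\label{app:reg}

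We prove Theorem~\ref{thm:markov}. The following lemma collects standard regularity arguments.

\begin{lemma}[Interior regularity]\label{lem:reg}
Suppose that Assumptions~\ref{ass} hold for a feedback law $c$ with cost $Q$ in place of $c_0$ and $Q^0$. Set $V=|c|^2-2f$ and $\cG=\cL-(\sigma c)\cdot\nabla+V$. Then $Q,\Psi\in C^2(D)$, with $\cG Q=0$ and $\cL\Psi=f\Psi$. In case (H), both functions are smooth.
\end{lemma}

\begin{proof}
Let $U$ be a ball with $\overline U\subset D$. Let $Y$ be the diffusion with drift $b-\sigma c$ and noise coefficient $\sigma$, and let $\tau_U$ be its exit time from $U$. Since $1/\sL^u_t=\sL^{-u}_t\exp(\int_0^t|u_s|^2ds)$, the strong Markov property and Girsanov's theorem give
\begin{equation}\label{eq:mvp}
Q(x)=\E^x\Big[e^{\int_0^{t\wedge\tau_U}V(Y_s)\,ds}\,Q(Y_{t\wedge\tau_U})\Big]\,,\qquad x\in U\,.
\end{equation}

In case (E), take $U$ so small that $\sup_{x\in U}\E^x[\exp(\tau_U\sup_U|V|)]<\infty$ and the Dirichlet problem for $\cG$ is uniquely solvable. Letting $t\to\infty$ in \eqref{eq:mvp} shows that $Q$ is the Feynman--Kac extension of its bounded Borel boundary values on $\partial U$. For continuous boundary values, this extension is a classical solution. By the interior Schauder estimates \cite[Thm.~6.2]{GT}, that property is preserved under bounded pointwise limits of the boundary values. It therefore holds for all bounded Borel data.

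In case (H), extend the coefficients of $\cG$ from $\overline U$ to smooth functions with compact support, and let $T_t$ be the Feynman--Kac semigroup of the extension. Since $P^x(\tau_U\le t)=o(t)$ locally uniformly in $U$, \eqref{eq:mvp} implies $T_t(Q\one_U)=Q+o(t)$ locally uniformly in $U$. For $\varphi\in C_c^\infty(U)$, the adjoint semigroup satisfies $(T_t^*\varphi-\varphi)/t\to\cG^*\varphi$ in $L^1$. Hence $\int Q\,\cG^*\varphi\,dx=0$.

The added drift $-\sigma c$ is a smooth combination of the columns of $\sigma$, so the bracket condition is preserved. By H\"ormander's theorem \cite{Hor}, $Q$ agrees almost everywhere in $U$ with a smooth solution $\tilde Q$. Applied to the forward equation, the same theorem shows that the law of $Y_t$ on $\{t<\tau_U\}$ has a density. Thus, for every $x\in U$,
\[
Q(x)=\lim_{t\to0}\E^x\Big[\one_{\{t<\tau_U\}}\,e^{\int_0^tV(Y_s)\,ds}\,\tilde Q(Y_t)\Big]=\tilde Q(x)\,.
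\]

Finally, $\Psi\le\sqrt Q$ is locally bounded and satisfies \eqref{eq:mvp} with $Y=X$ and $V=-f$. The same arguments apply to it.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:markov}]
Suppose that $u^k$ is given by a feedback law $c_k$ that satisfies Assumptions~\ref{ass}. By the Markov property, $Q^k_t=\exp(-2\int_0^tf(X_s)ds)\,Q^k(X_t)$ for $t<\tau$, and $Q^k_t=S^2$ for $t\ge\tau$. By Lemma~\ref{lem:reg} and It\^o's formula, $u^{k+1}$ is given by the law $c_{k+1}$ in \eqref{eq:lin}. Since $Q^k\ge\Psi^2>0$, this law is locally Lipschitz, and it is smooth in case (H). By Theorem~\ref{thm:main} it is admissible, with $Q^{k+1}\le Q^0$. Induction proves \eqref{eq:lin}, and (a) is \eqref{eq:main} at $t=0$.

For (b), put $y_k=Q^k/\Psi^2-1\ge0$ and $\zeta_k=c_k-c^*$. From \eqref{eq:lin} and $\cL\Psi=f\Psi$ we obtain
\begin{equation}\label{eq:y}
\cL y_k+\sigma(c^*-\zeta_k)\cdot\nabla y_k=-|\zeta_k|^2(1+y_k)\,,\qquad\zeta_{k+1}=\frac{\sigma^\top\nabla y_k}{2(1+y_k)}\,.
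\end{equation}
Let $K'\subset D$ be a compact neighbourhood of $K$. Below, $C$ may depend on $K'$ and the data, but not on $k$. By (a), $y_k\le C\kappa_k$ on $K'$.

Suppose that the ball of radius $r$ about $x$ lies in $K'$, that $|\zeta_k|\le L$ on it, and that $r(1+L)\le1$. After rescaling to the unit ball, the drift in \eqref{eq:y} is bounded independently of $k$ and $L$. The interior $W^{2,p}$ estimate \cite[Thm.~9.11]{GT} with $p>d$ and Sobolev embedding give
\begin{equation}\label{eq:grad}
|\nabla y_k(x)|\le C\big(\kappa_k/r+rL^2\big)\,.
\end{equation}

Let $K_k$ be the closed neighbourhood of $K$ of radius $\sum_{j\ge k}\sqrt{\kappa_j}$. For large $k$ it lies in $K'$, and $L_k=\sup_{K_k}|\zeta_k|$ is finite. Using \eqref{eq:grad} with $x\in K_{k+1}$ and $r=\sqrt{\kappa_k}/(1+L_k)$, we find
\[
L_{k+1}+\sup_{K_{k+1}}|\nabla y_k|\le C\sqrt{\kappa_k}\,(1+L_k)\,.
\]
Since $\kappa_k\to0$, the sequence $L_k$ is bounded, and \eqref{eq:C1} follows for large $k$. The finitely many remaining $k$ are absorbed into $C_K$.

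For (c), suppose that $c_k$ is bounded, and define $Y$ and $V$ as in Lemma~\ref{lem:reg} with $c=c_k$. The exit times of $X$ and $Y$ from $D$ have bounded means, and Girsanov's theorem gives $Q^k(x)=\E^x[g^2(Y_\tau)\exp(\int_0^\tau V(Y_s)ds)]$. We insert the identity
\[
e^{\int_0^\tau V(Y_s)ds}=1+\int_0^\tau V(Y_t)\,e^{\int_t^\tau V(Y_s)ds}\,dt
\]
and use the Markov property. Fubini's theorem applies because $V$ and $Q^k\le Q^0$ are bounded. The result is
\[
Q^k(x)=\E^x\Big[g^2(Y_\tau)+\int_0^\tau(VQ^k)(Y_t)\,dt\Big]\,.
\]
By \cite[Thm.~9.15]{GT} and It\^o's formula for Sobolev functions \cite[Sec.~2.10]{Kry}, the right-hand side is the $W^{2,p}(D)$ solution, $p>d$, of a Poisson problem with bounded source and boundary values $g^2$. Thus $Q^k\in C^1(\overline D)$. Likewise $\Psi\in W^{2,p}(D)$, and $\Psi>0$ on $\overline D$. It follows that $c_{k+1}$ is bounded, so these statements hold for all $k$.

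In particular, $y_k\in W^{2,p}(D)$ vanishes on $\partial D$. The boundary estimate \cite[Thm.~9.13]{GT} extends \eqref{eq:grad} to all $x\in\overline D$ and small $r$, with balls intersected with $D$. The argument for (b) now applies with $K_k=K'=\overline D$.
\end{proof}

\section{Functionals with slow convergence}\label{app:slow}

We prove Theorem~\ref{thm:lower}. Throughout, $W$ is one-dimensional and $u^0=0$. Call $S$ \emph{elementary} if it is positive, bounded, has mean one, and is $\cF_T$-measurable for a finite stopping time $T$. Its error sequence is $e(S)=(\log R^k_0)_{k\ge0}$. Let $\cA$ be the set of all such sequences. The idea is to find two elements of $\cA$ that first differ at index $K$. Choosing between the two problems by an initial exit experiment creates a difficulty that the algorithm meets only at step $K$.

For a sequence $x=(x_j)_{j\ge0}$, define
\begin{equation}
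q(x)_j=x_j^2+(x_j-x_{j-1})^2\,,\qquad x_{-1}:=0\,.
\end{equation}

\begin{lemma}[Composition]\label{lem:comp}
\begin{enumerate}
\item[(a)] The set $\cA$ contains $0$ and is closed under addition.
\item[(b)] Let $\ell=(\ell_k)_{k\ge0}$ have components in $C^2[-1,1]$, with $\ell''=-q(\ell')$ and $\ell(\pm1)\in\cA$. Then $\ell(p)\in\cA$ for all $p\in(-1,1)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $T$ be a finite stopping time and $\tilde W=W_{T+\cdot}-W_T$. Consider a square integrable functional $S=G\,S_I(\tilde W)$, where the $S_i$ form a countable family of elementary functionals, and where $G>0$ and $I$ are $\cF_T$-measurable. By induction on $k$ and the strong Markov property, after time $T$ the control $u^k$ is the $k$-th iterate for $S_I$, evaluated along $\tilde W$. Hence
\begin{equation}\label{eq:comp}
Q^k_T=G^2e^{2e_k(S_I)}\,,\qquad Q^k_t=\E\big[Q^k_T\,\sL^k_t/\sL^k_T\,\big|\,\cF_t\big]\quad\text{on }\{t\le T\}\,.
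\end{equation}

For (a), note that $e(1)=0$. Take $G$ elementary and $I$ constant. The constant factor $e^{2e_k(S_I)}$ in \eqref{eq:comp} does not affect the policy update. Before $T$, the controls are thus those for $G$, and $e(S)=e(G)+e(S_I)$.

For (b), let $T$ be the exit time of $X=p+W$ from $(-1,1)$. Take $G=1$, $I=X_T$ and $e(S_{\pm1})=\ell(\pm1)$. Suppose that $u^k_t=\ell_{k-1}'(X_t)$ for $t<T$, which holds for $k=0$ with $\ell_{-1}=0$. By It\^o's formula and the equation for $\ell_k$, the process $e^{2\ell_k(X)}/\sL^k$ is, up to time $T$, a constant multiple of the stochastic exponential of $\int(2\ell_k'-\ell_{k-1}')(X)\,dW$. Stopped at $T$, it is uniformly integrable, because a Brownian motion with bounded drift leaves $(-1,1)$ almost surely. So \eqref{eq:comp} gives $Q^k_t=e^{2\ell_k(X_t)}$ for $t\le T$, and $u^{k+1}_t=\ell_k'(X_t)$ for $t<T$. By induction, $e(S)=\ell(p)$.
\end{proof}

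Let $E$ be the Banach space of sequences with norm $\|x\|=\sup_j8^j|x_j|$, and let $E_1=\{x\in E:\ x_0=\|x\|=1\}$. Write $\Sigma x=(0,x_0,x_1,\ldots)$ for the shift. It commutes with $q$.

\begin{lemma}[Delaying a difference]\label{lem:delay}
For every sufficiently small $h_0>0$ the following holds. Let $h\in[h_0/2,h_0]$ and $x\in E_1$. Then the problem $\gamma''=-q(\gamma')$, $\gamma(\pm1)=\pm hx$, has a solution $\gamma\in C^2([-1,1];E)$ with $\|\gamma(0)\|\le h_0$ and these properties:
\begin{enumerate}
\item[(a)] There are $p_*\in(-1,1)$, $\tilde h\in[h^2/4,h^2]$ and $\tilde x\in E_1$ with $\gamma(p_*)=\tilde h\,\Sigma\tilde x$.
\item[(b)] With $\theta=h_0/128$, we have $\gamma_j(0)\ge\theta^{2^{j+1}}$ for all $j\ge0$.
\end{enumerate}
\end{lemma}

\begin{proof}
The map $q$ comes from a bounded bilinear map on $E$, and $|q(x)_j|\le82\cdot64^{-j}\|x\|^2$. Let $\mathsf{g}$ be the Dirichlet Green function of $-d^2/dp^2$ on $[-1,1]$. For small $h_0$, the equation
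\begin{equation}\label{eq:green}
\gamma(p)=phx+\int_{-1}^1\mathsf{g}(p,r)\,q(\gamma'(r))\,dr
\end{equation}
is solved by a contraction on the ball of radius $h$ about $p\mapsto phx$ in $C^1([-1,1];E)$. The solution satisfies
\begin{equation}\label{eq:expand}
\gamma'(p)=hx+O(h^2)\,,\qquad\gamma(p)=phx+\tfrac12(1-p^2)h^2q(x)+O(h^3)\,.
\end{equation}
The remainders are in the norm of $E$, uniformly in $p$ and $x\in E_1$. In particular, $\|\gamma(0)\|\le h_0$.

For (a), let $p_*$ be a zero of the component $\gamma_0$. Since $x_0=1$ and $q(x)_0=2$, \eqref{eq:expand} gives $p_*=-h+O(h^2)$. Therefore
\[
\gamma(p_*)=\tfrac12h^2\big(q(x)-2x+O(h)\big)\,.
\]
The component of $q(x)-2x$ with index one is $1-4x_1+2x_1^2$. It lies in $[\frac{17}{32},\frac{49}{32}]$ because $|x_1|\le\frac18$. So $\tilde h:=\gamma_1(p_*)\in[h^2/4,h^2]$ for small $h_0$. For $j\ge2$,
\[
8^j|\gamma_j(p_*)|\le\tfrac12h^2\big(\tfrac{82}{64}+2+O(h)\big)\le2h^2\le8\tilde h\,.
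\]
Hence $\tilde x_j=\gamma_{j+1}(p_*)/\tilde h$ defines an element of $E_1$.

For (b), put $a_j=32\cdot4^j\theta^{2^j}$. We claim that $|\gamma_j'|\ge a_j$ on some interval $I_j\subset[-\frac12,\frac12]$ of length $4^{-j}$. For $j=0$ this follows from \eqref{eq:expand}, as $a_0=h_0/4\le h/2$. If it holds for $j$, then on $I_j$
\[
\gamma_{j+1}''=-q(\gamma')_{j+1}\le-\tfrac12(\gamma_j')^2\le-\tfrac12a_j^2\,.
\]
The decreasing function $\gamma_{j+1}'$ thus drops by at least $4^{-j}a_j^2/4$ across the middle half of $I_j$. On the first or on the last quarter of $I_j$, its absolute value is then at least $4^{-j}a_j^2/8=a_{j+1}$. This proves the claim. Since $q\ge0$ and $\mathsf{g}(0,r)=(1-|r|)/2\ge\frac14$ on $I_j$, \eqref{eq:green} gives $\gamma_j(0)\ge4^{-j-1}a_j^2\ge\theta^{2^{j+1}}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Fix a small $h_0$ and put $C_1=32/h_0$. We claim that for each $K\ge0$ there are a sequence $w$, a number $h\in[h_0/2,h_0]$ and $x\in E_1$ such that
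\begin{equation}\label{eq:ind}
w\pm h\,\Sigma^Kx\in\cA\,,\qquad w_0\le h_0C_1^K\,.
\end{equation}

For $K=0$, let $S=1+aW_T$, where $T$ is the exit time of $W$ from $(-1,1)$ and $0<a^2\le1/32$. For $t\le T$,
\[
(R^0_t)^2=1+\frac{a^2(1-W_t^2)}{(1+aW_t)^2}\le\frac1{1-a^2}\,.
\]
We have $e_0(S)=\frac12\log(1+a^2)\ge a^2/4$, and Theorem~\ref{thm:main}(d) gives $e_j(S)\le a^{2^{j+1}}\le8^{-j}e_0(S)$ for $j\ge1$. Choose $a$ so that $e_0(S)=2h_0$. Since $0\in\cA$, \eqref{eq:ind} holds with $w=h_0x=e(S)/2$.

Now assume \eqref{eq:ind} for $K$ and take $\gamma$ from Lemma~\ref{lem:delay}. By Lemma~\ref{lem:comp}(b), the curve $\ell=w+\Sigma^K\gamma$ lies in $\cA$. Let $n=\lfloor h_0/\tilde h\rfloor$, so that $n\tilde h\in[h_0/2,h_0]$ and $2n\le C_1$. By Lemma~\ref{lem:comp}(a), the set $\cA$ contains both
\[
n\big(\ell(1)+\ell(-1)\big)=2nw\qquad\text{and}\qquad2n\,\ell(p_*)=2nw+2n\tilde h\,\Sigma^{K+1}\tilde x\,.
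\]
Their midpoint has zeroth component $2nw_0\le h_0C_1^{K+1}$. This proves \eqref{eq:ind} for $K+1$.

For each $K$, let $S_K$ be elementary with $e(S_K)=\ell(0)=w+\Sigma^K\gamma(0)$. The sequence $w$ is nonnegative, being the midpoint of two elements of $\cA$. Lemma~\ref{lem:delay} therefore gives
\begin{equation}\label{eq:SK}
e_0(S_K)\le C_1^K\,,\qquad e_{K+j}(S_K)\ge\theta^{2^{j+1}}\quad(j\ge0)\,.
\end{equation}
Adding $\lceil\theta^{-2}\rceil$ copies of $e(S_K)$ proves (a).

For (b), let $I$ be a function of $W_1$ whose law $(\pi_K)_{K\ge0}$ is proportional to $2^{-K}\exp(-2C_1^K)$. These weights sum to less than one, so $\pi_K\ge\exp(-3C_1^K)$. Put $S=S_I(W_{1+\cdot}-W_1)$. By \eqref{eq:SK},
\[
\E[S^2]=\sum_K\pi_K\,e^{2e_0(S_K)}<\infty\,.
\]
Moreover $\Psi_t=1$ for $t\le1$, so $P^*=P$ on $\cF_1$. The supermartingale property of $\log R^k$, together with \eqref{eq:comp} and \eqref{eq:SK}, gives for $0\le K\le k$
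\[
\sqrt{Q^k_0}-\Psi_0\ge\log R^k_0\ge\E^*\big[\log R^k_1\big]\ge\pi_K\,e_k(S_K)\ge e^{-3C_1^K}\,\theta^{2^{k-K+1}}\,.
\]
Choose $\vartheta\in(0,1)$ with $C_1^\vartheta=2^{1-\vartheta}=:\omega$, and take $K=\lfloor\vartheta k\rfloor$. Then $\omega<2$, $C_1^K\le\omega^k$ and $2^{k-K+1}\le4\omega^k$, which proves (b).
\end{proof}

\end{document}
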